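# Finding Exact Basic Solutions of Semidefinite Systems by Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a positive semidefinite $n\times n$ matrix that satisfies $m$ linear equations, we ask how quickly it can be converted to a basic solution, that is, an extreme point of the feasible set. The standard procedure solves up to $n$ linear systems of order $m$. We give a deterministic algorithm that takes $O(mn^\omega+m^\omega\log(2n))$ operations, where $\omega>2$ is any admissible exponent of matrix multiplication. If the constraint matrices are given as sums of $O(m)$ rank-one terms in all, the bound is $O(n^\omega+m^\omega\log(2n))$. For correlation matrices this replaces $O(n^{\omega+1})$ by $O(n^\omega\log n)$. The output is exact. Our bounds count operations on real numbers, including square roots and the extraction of extreme roots of characteristic polynomials, which the problem itself requires.

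**Key Words:** Arithmetic complexity, semidefinite programming, basic solutions, rank reduction, fast matrix multiplication.

## 1. Introduction

Consider the semidefinite system

$$
A_i\bullet X=b_i\quad(i=1,\dots,m),\qquad X\succeq 0, \tag{1}
$$

where the matrices are real and symmetric of order $n$, and $A\bullet X=\operatorname{tr}(AX)$. We call a solution *basic* if it is an extreme point of the set of solutions. By a theorem of Barvinok [3] and Pataki [16], the rank $r$ of a basic solution satisfies $r(r+1)/2\le m$. Interior-point methods, in contrast, tend to solutions of the largest possible rank.

For linear inequalities, Beling and Megiddo [4] call the passage from an arbitrary solution to a basic one *basis crashing*. They use fast matrix multiplication to lower its cost from $O(m^2n)$ to $O(m^{1.62}n)$ operations; with later multiplication algorithms the exponent of $m$ is about $1.53$ (see van den Brand [5]). We ask what fast matrix multiplication can do for basis crashing in (1).

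The published procedures that we know [1, 8, 11, 16] guarantee a drop of only one in the rank per iteration, and each iteration solves a new system of $m$ equations. Faster pivots alone do not remove this difficulty. A unit drop in rank eliminates about $\sqrt m$ unknowns from the working system, so the whole computation corresponds to about $n\sqrt m$ pivots.

Fix $\omega\in(2,3]$ such that two matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. One may take $\omega=2.372$ [2], and a recent preprint [15] gives every $\omega>9/4$. An *operation* is an addition, subtraction, multiplication, division, comparison or square root, or the extraction of the largest root of a real-rooted polynomial. Section 6 explains why root extraction cannot be dispensed with. All our bounds remain true if a root extraction of degree $d$ is charged $d^\omega$ operations.

We show that a basic solution of (1) can be found from a given solution in

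$$O\big(mn^\omega+m^\omega\log(2+n^2/m)\big)$$

operations, without increasing a given linear objective that is bounded below. The first term is the cost of applying one change of coordinates to the data. It drops to $n^\omega$ when the $A_i$ are given by $O(m)$ rank-one terms in all. We also treat block-diagonal systems, linear matrix inequalities, and the two-sided constraint $0\preceq X\preceq I$.

The algorithm has two parts.

- Section 3 gives a recursion on the space of directions, in the spirit of the triangular factorization of Bunch and Hopcroft [6]. It settles the case $n=O(\sqrt m)$ in $O(m^\omega)$ operations.
- Section 4 restricts the unknown, in suitable coordinates, to the form $\operatorname{diag}(Y,\dots,Y)$ with $Y$ of order $O(\sqrt m)$. Every unit of rank lost by $Y$ is then lost in all its copies.

The second part is a matrix counterpart of the grouping of points used by Litterer and Lyons [12] and by Maalouf, Jubran and Feldman [13]. Grouping with scalar weights stops at rank $m$, and repeated matrix blocks carry the reduction on to rank $\sqrt{2m}$. Repeated blocks are also familiar from symmetry reduction [9], but here the data need have no symmetry.

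We use the following notation. All matrices in (1) are block diagonal with blocks of orders $n_1,\dots,n_p$, and we put

$$N=\sum_j n_j^2,\qquad M=\sum_j n_j^\omega .$$

We call $N$ the *size* of the system. Note that $N\le M\le N^{\omega/2}$. Factors and changes of coordinates are also block diagonal, possibly with rectangular blocks. The objective is $C\bullet X$. It is assumed to be bounded below on the solutions, and $C=0$ is allowed.

For $X\succeq0$, let $F(X)$ be the space of symmetric block-diagonal $D$ with $\ker D\supseteq\ker X$. These are exactly the $D$ for which $X\pm\varepsilon D\succeq0$ for some $\varepsilon>0$. If $X=VV^T$, they are also exactly the matrices $VEV^T$ with $E$ symmetric and block diagonal.

Thus a solution $X$ is basic if and only if no nonzero $D\in F(X)$ satisfies $A_i\bullet D=0$ for all $i$. In particular, the ranks $r_j$ of the blocks of a basic solution satisfy

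$$\dim F(X)=\sum_j r_j(r_j+1)/2\le m. \tag{2}$$

## 2. The standard algorithm

This section reviews the usual rank reduction procedure and isolates two of its ingredients for later use. We rely on the following known bounds.

**Fact 2.1.**

(i) *An $a\times b$ matrix can be multiplied by a $b\times c$ matrix in $O(abc\min(a,b,c)^{\omega-3})$ operations.*

(ii) *For an $a\times b$ matrix, a maximal independent set of columns and a basis of the null space can be found in $O((a+b)b^{\omega-1})$ operations.*

(iii) *For a matrix $G$ of order $k$, $O(k^\omega)$ operations suffice to find its characteristic polynomial, its inverse if it has one, and, if $G$ is symmetric, a nonsingular $Q$ with $Q^TGQ$ diagonal.*

Part (i) follows by partitioning into square blocks. See [10] for (ii) and [14, 6, 7] for (iii). All these algorithms are deterministic. By (iii), a matrix $X\succeq0$ can be factored as $VV^T$, with independent columns in $V$, in $O(M)$ operations.

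The first ingredient is the ratio test.

**Lemma 2.2.** *Let $Z\succeq0$ and $0\ne D\in F(Z)$. Suppose that the objective is bounded below on the positive semidefinite points of the line $Z+\mathbb RD$. In $O(M)$ operations we can find a point $Z'\succeq0$ of this line such that*

$$C\bullet Z'\le C\bullet Z,\qquad \operatorname{rank}Z'<\operatorname{rank}Z,\qquad D\notin F(Z').$$

*Proof:* Let $J$ index a maximal independent set of columns of $Z$. Then $Z_{JJ}\succ0$, and every vector is the sum of a vector in $\ker Z$ and a vector supported on $J$. Hence $D_{JJ}\neq0$, and $Z-\theta D\succeq0$ if and only if $Z_{JJ}-\theta D_{JJ}\succeq0$.

Choose the sign of $D$ so that $C\bullet D\ge0$. The matrix $Z_{JJ}^{-1}D_{JJ}$ is similar to a nonzero symmetric matrix; let $\lambda$ be its largest eigenvalue. If $\lambda\le0$, then $Z-\theta D\succeq0$ for every $\theta\ge0$. In that case $C\bullet D=0$, and we may reverse the sign of $D$. So we can assume that $\lambda>0$.

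Put $Z'=Z-D/\lambda$. Then $Z'\succeq0$ and $\ker Z'\supseteq\ker Z$. Let $u$ be an eigenvector for $\lambda$, extended by zeros outside $J$. We have $u^TZ'u=0$, and so $Z'u=0$, whereas $u^TDu=\lambda u^TZu>0$. This proves the three assertions. The computation is done block by block using Fact 2.1. ∎

The second ingredient is a change of coordinates, which need not be invertible.

**Lemma 2.3.** *If $Y$ is a solution of the system*

$$(R^TA_iR)\bullet Y=b_i\quad(i=1,\dots,m),\qquad Y\succeq0,$$

*then $RYR^T$ is a solution of (1). If $Y$ is basic, so is $RYR^T$.*

*Proof:* The first claim is immediate. Write $Y=WW^T$. Every $D\in F(RYR^T)$ has the form $RD'R^T$ with $D'=WEW^T\in F(Y)$. If $A_i\bullet D=0$ for all $i$, then $(R^TA_iR)\bullet D'=0$ for all $i$. Since $Y$ is basic, $D'=0$ and hence $D=0$. ∎

An iteration of the standard algorithm factors the current solution as $VV^T$ and forms the matrices $V^TA_iV$. It then looks for a nonzero symmetric $E$ with $(V^TA_iV)\bullet E=0$ for all $i$. At most $m+1$ of the free entries of $E$ need to be used. If there is no such $E$, the solution is basic. Otherwise the ratio test is applied to $D=VEV^T$, and the rank falls. This gives the following bounds.

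**Proposition 2.4.** *For a single block of order $n$, the standard algorithm takes $O(n(mn^\omega+m^\omega))$ operations. If each $A_i$ is given as $a_ia_i^T$, it takes $O(n(n^\omega+m^\omega))$ operations.*

## 3. Crashing along a subspace

We first organize the ratio tests so that nearly all the remaining work is done in large batches. Given a space $L$ of directions, we exhaust half of it and only then determine which directions of $L$ are still usable. A ratio test may remove any number of dimensions, and the recursion does not need to know that number in advance.

**Algorithm 3.1.** The input is a matrix $Z\succeq0$ and a basis $D_1,\dots,D_k$ of a subspace $L\subseteq F(Z)$. The objective is bounded below on the positive semidefinite points of $Z+L$.

*Step 1.* If $k=0$, return $Z$. If $k=1$, return the matrix given by Lemma 2.2.

*Step 2.* Apply the algorithm to $Z$ and $L_1=\operatorname{span}(D_1,\dots,D_{\lceil k/2\rceil})$. Call the result $Z_1$.

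*Step 3.* Compute a basis of $L_2=L\cap F(Z_1)$.

*Step 4.* Apply the algorithm to $Z_1$ and $L_2$, and return the result.

**Proposition 3.2.** *Algorithm 3.1 returns a matrix $Z'\in Z+L$ with*

$$Z'\succeq0,\qquad L\cap F(Z')=\{0\},\qquad C\bullet Z'\le C\bullet Z.$$

*For $k\geq 1$ it takes $O(kM+Nk^{\omega-1})$ operations and makes at most $\operatorname{rank}Z$ ratio tests.*

*Proof:* We prove validity by induction on $k$. The case $k\le1$ follows from Lemma 2.2. For $k\ge2$, the induction hypothesis gives $L_1\cap F(Z_1)=\{0\}$. Thus $L_1$ and $L_2$ are subspaces of $L$ that meet only in zero, and

$$\dim L_2\le\lfloor k/2\rfloor. \tag{3}$$

The hypothesis therefore applies to step 4. Its output $Z'$ lies in $Z_1+L_2\subseteq F(Z_1)$, so $F(Z')\subseteq F(Z_1)$. It follows that

$$L\cap F(Z')=L_2\cap F(Z')=\{0\}.$$

The matrix changes only in ratio tests. Each of these lowers the rank and does not increase the objective.

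Step 3 is carried out as follows. Let $J$ index a maximal independent set of columns of $Z$. Let the columns of $U$ form a basis of the null space of $(Z_1)_{JJ}$, computed block by block and extended by zeros. Since $Z_1\in F(Z)$,

$$\ker Z_1=\ker Z\oplus\operatorname{range}U.$$

Every member of $L$ already vanishes on $\ker Z$, so $L_2=\{D\in L:DU=0\}$. We form the products $D_iU$, find a basis of the linear relations among them, and take the corresponding combinations of the $D_i$.

By (3), there are at most $2^\ell$ calls at depth $\ell$, and each has at most $\lceil k/2^\ell\rceil$ directions. In a call that reaches step 3, this number is $O(k/2^\ell)$. We divide the work into three parts.

(a) There are $O(k)$ calls in all. The ratio tests and the computations of $U$ therefore cost $O(kM)$.

(b) Regard the products $D_iU$ as vectors of length at most $N$. Since $k\le N$, finding the relations and the new basis costs $O(N(k/2^\ell)^{\omega-1})$ in a call at depth $\ell$. The total at that depth is

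$$O\big(Nk^{\omega-1}\,2^{-\ell(\omega-2)}\big).$$

(c) If block $j$ of $U$ has $u$ columns, that block of one product $D_iU$ costs $O(n_j^2u^{\omega-2})$. Calls at the same depth occupy disjoint periods of the computation, and the rank never increases. Their values of $u$ for block $j$ thus sum to at most $n_j$. By concavity, their values of $u^{\omega-2}$ sum to at most $2^\ell(n_j/2^\ell)^{\omega-2}$. Hence all the products at depth $\ell$ cost

$$O\big(kM\,2^{-\ell(\omega-2)}\big).$$

As $\omega>2$, the sums over $\ell$ in (b) and (c) are geometric. ∎

**Corollary 3.3.** *If (1) has size $O(m)$ and the identity is a solution, then a basic solution with no larger objective value can be found in $O(m^\omega)$ operations.*

*Proof:* Compute a basis of $L=\{D:A_i\bullet D=0\text{ for all }i\}$ and apply Algorithm 3.1 to $I$ and $L$. Here $k\le N=O(m)$, and $kM=O(m^{1+\omega/2})=O(m^\omega)$. ∎

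The same algorithm handles systems in dual form.

**Corollary 3.4.** *Let $A_1,\dots,A_m$ be linearly independent, and let $\bar y$ be a point of*

$$P=\Big\{y:A_0-\sum_i y_iA_i\succeq0\Big\}.$$

*An extreme point of $P$ in the smallest face containing $\bar y$ can be found in $O(mM+Nm^{\omega-1})$ operations.*

*Proof:* Put $Z=A_0-\sum_i\bar y_iA_i$. Compute $L=\operatorname{span}(A_1,\dots,A_m)\cap F(Z)$ as in step 3, taking for $U$ a basis of $\ker Z$. Run Algorithm 3.1 with $C=0$, and solve $Z'=A_0-\sum_i y_iA_i$ for $y$.

Since $F(Z')\subseteq F(Z)$, no nonzero combination of the $A_i$ lies in $F(Z')$. So $y$ is extreme. Since $Z'-Z\in F(Z)$, the segment from $y$ to $\bar y$ extends beyond $\bar y$ within $P$. So $y$ lies in every face that contains $\bar y$. ∎

## 4. Improvements using repeated blocks

When $N$ is much larger than $m$, the space of directions of (1) has dimension close to $N$, and Algorithm 3.1 costs about $N^\omega$. We now reduce the problem to a logarithmic number of systems of size $O(m)$.

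Suppose that the identity solves (1), and write $I_\mu\otimes Y$ for the block-diagonal matrix with $\mu$ copies of $Y$. Substituting $X=I_\mu\otimes Y$ gives a system in $Y$ which still has $m$ equations and is still solved by the identity. A basic solution $Y$ has rank at most $\sqrt{2m}$. If the order of $Y$ is twice this number, the rank of $X$ has been halved. The next algorithm applies this idea to blocks of any orders.

**Algorithm 4.1.** The input is a power of two $\mu\geq1$ and a system (1) that is solved by the identity and whose block orders $r_j$ satisfy

$$\sum_j r_j^2\le8m\mu^2. \tag{4}$$

*Step 1.* If $\mu=1$, return the solution given by Corollary 3.3.

*Step 2.* Call block $j$ *wide* if $r_j\ge\mu$, and *narrow* otherwise. Collect the narrow blocks into groups, closing a group as soon as its sum of $r_j^2$ reaches $\mu^2$.

*Step 3.* Introduce a new block-diagonal unknown $Y$. It has a block $Y_j$ of order $s_j=\lceil r_j/\mu\rceil$ for each wide $j$, and a block $y_g$ of order one for each group $g$. Define block $j$ of $\Phi(Y)$ to be

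- the leading $r_j\times r_j$ submatrix of $I_\mu\otimes Y_j$, if $j$ is wide;
- the matrix $y_gI$, if $j$ belongs to group $g$.

*Step 4.* Starting from $Y=I$, use Corollary 3.3 to find a basic solution $Y$ of

$$A_i\bullet\Phi(Y)=b_i\quad(i=1,\dots,m),\qquad Y\succeq0, \tag{5}$$

with objective $C\bullet\Phi(Y)$.

*Step 5.* For wide $j$, write $Y_j=W_jW_j^T$, where $W_j$ has $t_j=\operatorname{rank}Y_j$ columns. Let $R_j$ consist of the first $r_j$ rows of $I_\mu\otimes W_j$. For $j$ in group $g$, let $R_j=\sqrt{y_g}\,I$ if $y_g>0$, and let $R_j$ have no columns otherwise. Put $R=\operatorname{diag}(R_j)$.

*Step 6.* Apply the algorithm to $\mu/2$ and the system with matrices $R^TA_iR$ and objective $R^TCR$, omitting blocks of order zero. If the result is $X'$, return $RX'R^T$.

**Proposition 4.2.** *Algorithm 4.1 returns a basic solution $X$ with $C\bullet X\le C\bullet I$. Every system to which it applies Corollary 3.3 has size at most $32m+1$.*

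*Proof:* For $\mu=1$ this follows from (4). Let $\mu\ge2$. For each wide block we have $s_j\le2r_j/\mu$. In each group the sum of $r_j^2$ is less than $2\mu^2$, and in all groups but the last it is at least $\mu^2$. The size of (5) is therefore at most

$$\frac4{\mu^2}\sum_j r_j^2+1\le32m+1.$$

The map $\Phi$ is linear, preserves positive semidefiniteness, and takes $I$ to $I$. Hence the identity solves (5), and the objective of (5) is bounded below. So step 4 is valid.

By construction $RR^T=\Phi(Y)$. The identity therefore solves the system of step 6, with objective value $C\bullet\Phi(Y)\le C\bullet I$. That objective is bounded below by Lemma 2.3.

Let $h$ be the number of groups with $y_g>0$. Applying (2) to the basic solution $Y$, we find that the system of step 6 has size at most

$$\sum_{j\text{ wide}}\mu^2t_j^2+2\mu^2h\le2\mu^2\Big(\sum_{j\text{ wide}}\frac{t_j(t_j+1)}2+h\Big)\le2m\mu^2=8m(\mu/2)^2 .$$

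Thus (4) holds for the recursive call. By induction $X'$ is basic, and by Lemma 2.3 so is $RX'R^T$. ∎

We can now prove the main bound.

**Theorem 4.3.** *Given a solution $\bar X$ of (1) and an objective that is bounded below on the solutions, we can find a basic solution $X$ with $C\bullet X\le C\bullet\bar X$ and $\operatorname{range}X\subseteq\operatorname{range}\bar X$ in*

$$O\big(mM+m^\omega\log(2+N/m)\big)$$

*operations. For a single block of order $n$ this is $O(mn^\omega+m^\omega\log(2+n^2/m))$.*

*Proof:* Factor $\bar X=VV^T$, with independent columns in $V$, and form the matrices $V^TA_iV$ and $V^TCV$. This costs $O(mM)$ and gives a system of size at most $N$ that is solved by the identity.

Let $\mu_0\geq1$ be the least power of two with $N\le8m\mu_0^2$. Run Algorithm 4.1 with $\mu=\mu_0$. If its output is $X'$, return $X=VX'V^T$. Proposition 4.2 and Lemma 2.3 show that $X$ has the required properties.

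There are $O(\log(2+N/m))$ rounds, and each spends $O(m^\omega)$ operations on Corollary 3.3 and on factoring $Y$. It remains to show that carrying one matrix $A$ through all the rounds costs $O(M)$.

First, the order $r_j$ never exceeds $2n_j$. It does not grow while the block is narrow. In the first round in which the block is wide, the order becomes $\mu t_j<r_j+\mu\le2r_j$. After that it is a multiple of the current $\mu$, so that $\mu s_j=r_j$, and it does not grow again.

The coefficient of $Y_j$ in $A\bullet\Phi(Y)$ is obtained by padding block $j$ of $A$ with zeros to order $\mu s_j$ and adding its $\mu$ diagonal subblocks. The coefficient of $y_g$ is a sum of traces. These computations, and the scaling of the narrow blocks in step 6, take time linear in the current size. The size is at most $N$ in the first round and at most $8m\mu^2$ in each later round. By the minimality of $\mu_0$, these bounds sum to $O(N)$.

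For a wide block, forming $R_j^TA_jR_j$ takes $O(\mu^2)$ products of order at most $s_j$. The cost is

$$O(\mu^2s_j^\omega)=O(n_j^\omega\mu^{2-\omega}).$$

Summing over the blocks and over the powers of two $\mu$ gives $O(M)$. The same estimates cover the products $RX'R^T$ formed as the recursion returns. ∎

For a single block, the algorithm makes only $O(\sqrt m\,\log(2+n^2/m))$ ratio tests, each on a matrix of order $O(\sqrt m)$. For blocks of bounded order, the term $mM$ is proportional to the number of entries in the data. In particular, blocks of order one give $O(mn+m^\omega\log(2+n/m))$ for the problem of [4].

Many systems that arise in applications have constraint matrices that are sparse or of low rank. The algorithm can keep such matrices in factored form throughout.

**Theorem 4.4.** *Consider a single block of order $n$. Suppose that each $A_i$ is given as a sum of terms $\pm aa^T$, with $q$ terms in all. The matrix $C$ may be dense. Then the solution of Theorem 4.3 can be found in*

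$$O\big(n^\omega+q(n^{\omega-1}+m^{\omega/2})+m^\omega\log(2+n^2/m)\big)$$

*operations. For $q=O(m)$ this is $O(n^\omega+m^\omega\log(2+n^2/m))$.*

*Proof:* The objective and the returned solution are treated as before, at a cost of $O(n^\omega)$. The vectors $V^Ta$ are computed together in $O(n^\omega+qn^{\omega-1})$ operations.

Consider a round in which the block is wide, and put $s=s_1$ and $W=W_1$. Pad the current vector $a$ with zeros to length $\mu s$, and cut it into $\mu$ consecutive pieces. Let $H$ be the $s\times\mu$ matrix having these pieces as columns. Then

$$aa^T\bullet\Phi(Y)=HH^T\bullet Y,$$

and the new vector $R^Ta$ is obtained by stacking the columns of $W^TH$. So each term requires the two products $HH^T$ and $W^TH$.

If $\mu\ge s$, these cost $O(\mu s^{\omega-1})=O(n^{\omega-1}\mu^{2-\omega})$. The sum over all such rounds is $O(n^{\omega-1})$.

If $\mu<s$, they cost $O(s^2\mu^{\omega-2})$. Since $s=O(\sqrt m)$, the sum over all such rounds is $O(m^{\omega/2})$.

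In a round in which the block is narrow, we need only $a^Ta$ and a multiple of $a$. This costs $O(\mu)$, and the sum over all such rounds is $O(n)$.

The first bound follows. The second follows from $mn^{\omega-1}\le m^\omega+n^\omega$ and $1+\omega/2\le\omega$. ∎

We record three consequences. A correlation matrix is a positive semidefinite matrix with unit diagonal; these matrices form the feasible set of the semidefinite relaxation of maximum cut.

**Corollary 4.5.** *Given a correlation matrix $\bar X$ of order $n\geq2$ and a symmetric $C$, an extreme correlation matrix $X$ with $C\bullet X\le C\bullet\bar X$ can be found in $O(n^\omega\log n)$ operations.*

*Proof:* The feasible set is bounded, and Theorem 4.4 applies with $q=m=n$. ∎

The next result is an algorithmic form of the exact dimension reduction in [3].

**Corollary 4.6.** *Given $a_1,\dots,a_m\in\mathbb R^d$, we can find in $O(md+m^\omega\log(2+d))$ operations a linear map $P:\mathbb R^d\to\mathbb R^r$ with $r(r+1)/2\le m$ and $\|Pa_i\|=\|a_i\|$ for every $i$.*

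*Proof:* Apply Theorem 4.3, with $d$ blocks of order one, to the system $\sum_jx_ja_{ij}^2=\|a_i\|^2$, $x\ge0$. Start from $x=(1,\dots,1)$. At most $\min(m,d)$ components remain positive. Keep these coordinates and multiply coordinate $j$ by $\sqrt{x_j}$. This gives vectors $a_i'$ with the same norms.

Now apply Theorem 4.4 to $a_i'^TXa_i'=\|a_i'\|^2$, starting from $X=I$. Factor the result as $WW^T$, with independent columns in $W$, and compose the first map with $W^T$. ∎

**Corollary 4.7.** *Given optimal solutions of a semidefinite program and its dual, with $m$ linearly independent constraint matrices of order $n$, we can find optimal extreme points of both in $O(mn^\omega+n^2m^{\omega-1})$ operations.*

*Proof:* Use Theorem 4.3 for the primal and Corollary 3.4 for the dual, whose optimal solutions form a face. Since $m\le n^2$, we have $m^\omega\log(2+n^2/m)=O(n^2m^{\omega-1})$. ∎

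This is also the usual bound, using square matrix products, for forming the Schur complement matrix of a single interior-point iteration from scratch.

## 5. Bounded variables

Problems about subspaces lead to systems of the form

$$A_i\bullet X=b_i\quad(i=1,\dots,m),\qquad 0\preceq X\preceq I, \tag{6}$$

with a single block of order $n$. Their extreme points are used, for example, in multi-criteria principal component analysis [18]. Introducing a slack matrix would add $n(n+1)/2$ equations. We show that the upper bound can instead be handled at no extra asymptotic cost. The choice of sign in the proof is borrowed from the construction of sparsifiers by partial colorings [17].

Call an eigenvalue of $X$ *fractional* if it lies strictly between $0$ and $1$.

**Theorem 5.1.** *Given a solution $\bar X$ of (6), an extreme point $X$ with $C\bullet X\le C\bullet\bar X$ can be found in $O(mn^\omega+m^\omega\log(2+n^2/m))$ operations.*

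*Proof:* Put $A_0=C$ and $s=\lceil2\sqrt{2(m+1)}\,\rceil$. We proceed in rounds.

A round begins by restricting the current solution $X$ to its fractional part. Let the columns of $U$ be an orthonormal basis of the range of $X(I-X)$. Then $X=Q+U(U^TXU)U^T$, where $Q$ projects onto the eigenspace for the eigenvalue $1$. The matrices $Q+UX'U^T$ with $0\preceq X'\preceq I$ form a face of the set $\{0\preceq X\preceq I\}$. It therefore suffices to find an extreme point of the induced system in $X'$. After this change of coordinates, we may assume that $X$ has order $r$ and that $0\prec X\prec I$.

If $r<2s$, apply Algorithm 3.1 to $\operatorname{diag}(X,I-X)$ and

$$L=\{\operatorname{diag}(D,-D):A_i\bullet D=0,\ i=1,\dots,m\},$$

with objective $\operatorname{diag}(C,0)$. This yields an extreme point in $O(m^\omega)$ operations, and we stop.

Otherwise let $\mu=\lfloor r/(2s)\rfloor$, so that $r/4\le\mu s\le r/2$. Diagonalize $X^{-1}-(I-X)^{-1}$ by congruence. Exchanging the roles of $X$ and $I-X$ for this round if necessary, we obtain a subspace of dimension $\mu s$ on which this quadratic form is nonnegative. Choose a basis $V$ of the subspace such that

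$$V^TX^{-1}V=I,\qquad\text{and hence}\qquad V^T(I-X)^{-1}V\preceq I.$$

The first relation shows that $X-VV^T$ is positive semidefinite of rank $r-\mu s$. The second shows that $VV^T\preceq I-X$.

For a symmetric $E$ of order $s$, put $\Delta(E)=V(I_\mu\otimes E)V^T$. Apply Algorithm 3.1, with zero objective, to $\operatorname{diag}(I,I)$ and

$$L=\{\operatorname{diag}(E,-E):A_i\bullet\Delta(E)=0,\ i=0,\dots,m\}.$$

The output is $Z'=\operatorname{diag}(I+E,I-E)$, where $-I\preceq E\preceq I$.

Suppose that $E$ has $f$ eigenvalues strictly between $-1$ and $1$. Every symmetric $E'$ supported on the span of their eigenvectors has $\operatorname{diag}(E',-E')\in F(Z')$. Since $L\cap F(Z')=\{0\}$, we get $f(f+1)/2\le m+1$, and so $f\le s/2$. Replacing $E$ by $-E$ if necessary, we may assume that at least $s/4$ eigenvalues of $E$ equal $-1$.

The round ends with the matrix

$$X+\Delta(E)=(X-VV^T)+V\big(I_\mu\otimes(I+E)\big)V^T .$$

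It satisfies the equations, has the same objective value as $X$, and lies between $0$ and $X+VV^T\preceq I$. Its rank is at most $r-\mu s/4\le15r/16$. In particular, it has at most $15r/16$ fractional eigenvalues.

There are thus $O(\log(2+n^2/m))$ rounds. By Fact 2.1 and Proposition 3.2, a round whose input has order $k$ costs $O(mk^\omega+m^\omega)$. These orders decrease geometrically from the second round on, which gives the bound. ∎

## 6. Limits to improvement

We close with two observations on what any algorithm must do.

**Proposition 6.1.** *Let $m=n(n+1)/2-1$. Solving a nonsingular linear system of order $m$ reduces, with $O(m^2)$ additional operations, to basis crashing for a single block of order $n$ with $m$ equations.*

*Proof:* Let the system be $Gz=g$. Denote the entries of $X-I$ on and above the diagonal by $x_1,\dots,x_{m+1}$, and impose the equations

$$G(x_1,\dots,x_m)^T=x_{m+1}\,g .$$

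The identity is a solution, and by (2) it is not basic. A basic solution therefore has $x\ne0$. As $G$ is nonsingular, $x_{m+1}\ne0$, and $z=(x_1,\dots,x_m)^T/x_{m+1}$. ∎

For these dimensions our bound is $O(m^\omega)$. Any asymptotic improvement of it would also improve the $O(m^\omega)$ bound for dense linear systems in the same model.

Next, let $D\neq0$ be any symmetric matrix, and choose the equations so that they define the line $I+\mathbb RD$. Every basic solution is then $I-D/\lambda$, where $\lambda$ is the largest or the smallest eigenvalue of $D$. Exact basis crashing thus includes the computation of an extreme eigenvalue, which is why our model allows root extraction.

We have not shown that the logarithmic factor or the term $mn^\omega$ is necessary, and we make no claim about bit complexity. If $\omega$ can be taken arbitrarily close to $2$, then for $m\le n^2$ the exponents in Theorems 4.3 and 5.1 approach those of $mn^2$, the number of entries in the data.
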